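# Tight Bounds for Poisoning the PGM-index on Uniform Random Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Aumüller, and Matsui showed that inserting $\lambda$ poison keys can greatly increase the number of bottom-level segments of the PGM-index. On their benchmarks they located the best attack within a factor of 1.92. We determine the expected effect of the best attack on $n$ independent uniform keys. Keys are real, which is the limit of a large integer universe. The error parameter $\varepsilon$ exceeds an absolute constant, $n\ge\varepsilon^3$, and $1\le\lambda\le n$. The optimal attack then adds

$$\frac{\lambda}{2\varepsilon+2}+\Theta\!\left(\min\left\{\lambda,\ \frac{n}{\varepsilon^2}\ln\Big(1+\sqrt{\lambda\varepsilon/n}\Big)\right\}\right)$$

segments in expectation. When $\lambda\varepsilon/n\to\infty$, we also find the leading constant of the second term. In that regime a pattern that ignores the data is optimal up to a factor $1+o(1)$. When $\lambda\le n/\varepsilon^3$, the optimum adds $\Omega(\varepsilon)$ times as many segments as the published attack with its default parameters. Poisons chosen independently of the key gaps add only $1+O(\lambda/\varepsilon)$ segments in expectation.

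## 1 Introduction

The PGM-index [2] predicts the rank of every key within $\varepsilon$, using a piecewise linear approximation (PLA) with as few segments as possible. Its size is governed by that segment count. On $n$ uniform random keys the count is $\Theta(n/\varepsilon^2)$ [3, 4], whereas a B+-tree with pages of size $\varepsilon$ has $\Theta(n/\varepsilon)$ leaves.

Sato, Aumüller, and Matsui [1] asked how much of this advantage survives $\lambda$ adversarial insertions. Their heuristic, PGM-attack, multiplies the count by up to 120. They prove that each poison adds at most one segment, with equality on a constructed key set. They also compute instance-dependent upper bounds within a factor 1.92 of their attack, and they leave open whether the attack or the bound causes this gap. Their informal estimate amounts to $\lambda/(2\varepsilon)$ added segments.

We give matching attacks and impossibility results for uniform keys, under the assumptions in the abstract. There are three regimes.

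| Budget | Expected segments added by the optimal attack |
|---|---|
| $\lambda\le n/\varepsilon^3$ | $\Theta(\lambda)$ |
| $n/\varepsilon^3\le\lambda\le n/\varepsilon$ | $\Theta\big(\sqrt{\lambda n/\varepsilon^3}\big)$ |
| $n/\varepsilon\le\lambda\le n$ | $\frac{\lambda}{2\varepsilon+2}+\Theta\big(\frac{n}{\varepsilon^2}\ln(1+\lambda\varepsilon/n)\big)$ |

The analysis faces three difficulties. First, one poison changes the error by at most $1/2$, which is invisible in the Brownian limit used for clean keys. Second, shortening a segment need not add a segment, because later segments may catch up. Third, the attacker may pick rare fluctuations of the data at any length scale.

**Contributions.**

- We show that a random run of keys has error within $d\ge1$ below the threshold with probability $O(d/\varepsilon)$ (Section 3).
- We prove the first two regimes. For $\lambda\le cn/\varepsilon^3$, the worst-case bound of one segment per poison is attained exactly with probability at least $1-e^{-cn/\varepsilon^3}$ (Section 4).
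- We prove the third regime, with the exact second-order constant as $\lambda\varepsilon/n\to\infty$ (Section 5).
- We show that neither knowledge of the gap distribution alone nor the default PGM-attack achieves the small-budget rates (Section 6).

## 2 Preliminaries

Throughout, $\varepsilon$, $n$ and $\lambda$ are integers with

$$\varepsilon\ge\varepsilon_0,\qquad n\ge\varepsilon^3,\qquad 1\le\lambda\le n,$$

where $\varepsilon_0$ is a sufficiently large absolute constant. We put $h=2\varepsilon$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\operatorname{osc}$ for supremum minus infimum.

### 2.1 Optimal PLAs

The *width* of $X=\{x_1<\dots<x_s\}$ is $W(X)=\min_w\operatorname{osc}_i(i-wx_i)$. This is twice the maximum error of the best line. A *run* is a set of consecutive keys of $X$. It is *feasible* if its width is at most $h$, and an *obstruction* otherwise. The segment count $m(X)$ is the least number of feasible runs that partition $X$.

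For $a<b<c$, let $t=(x_b-x_a)/(x_c-x_a)$, and let $w=(c-a)/(x_c-x_a)$ be the chord slope. The *deviation* of this triple is

$$D=(1-t)(b-a)-t(c-b)=(b-a)-w(x_b-x_a)=w(x_c-x_b)-(c-b).\tag{1}$$

By Helly's theorem in the plane of lines, $W(X)$ is the maximum of $|D|$ over all triples. Two runs are *disjoint* if they share no gap, so they may share an end key.

**Lemma 1.** *The largest number of disjoint obstructions in $X$ is $m(X)-1$. The greedy algorithm [5], which extends each run as far as possible, is optimal from either direction.*

*Proof.* Every obstruction needs a cut in one of its gaps. The runs from each greedy start to the next, inclusive, are disjoint obstructions. ∎

In particular, if greedy starts a run at $x$, then $m(X)=m(X_{<x})+m(X_{\ge x})$.

### 2.2 Key Model

Let $k_1=0$, and let the gaps $g_i=k_{i+1}-k_i$, $i\ge1$, be independent exponentials of mean 1. The legitimate key set is $K=\{k_1,\dots,k_n\}$. Up to an affine map, which preserves widths, these are $n$ independent uniform keys.

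### 2.3 Threat Model

As in [1], the attacker sees $K$ and $\varepsilon$ and inserts keys before the index is built.

**Definition 1 (Optimal gain).** Let $G(\lambda)=\max_P m(K\cup P)-m(K)$, where $P\subset(k_1,k_n)\setminus K$ and $|P|\le\lambda$.

Theorem 5 of [1] states that $G(\lambda)\le\lambda$. Its proof applies unchanged to real keys.

The real model is the limit of the integer one. Fix $n,\varepsilon,\lambda$, scale the keys to $[0,U]$, and round them. Both $m(K)$ and the real optimum are integer-valued semialgebraic functions of $K$, so they are locally constant outside a null set. Obstructions are strict inequalities, so they survive the rounding of an optimal poison set for large $U$. Hence the integer gain converges to $G(\lambda)$ almost surely as $U\to\infty$, and in expectation because it is bounded.

## 3 The Error of a Single Segment

Let $W_s=W(\{k_1,\dots,k_s\})$, let $T(y)=\max\{s:W_s\le y\}$, and let $\bar T=\mathbb E\,T(h)$. The following estimate says that near-obstructions are rare, down to the scale of a single poison.

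**Lemma 2.** *For all $s\ge1$ and $d\ge1$,*

$$\Pr(W_s\le h)\le Ce^{-cs/h^2},\qquad \Pr(h-d<W_s\le h)\le \frac{Cd}{h}\,e^{-cs/h^2}.$$

*Moreover, $ch^2\le\mathbb E\,T(h/4)\le\bar T\le Ch^2$, and $\bar T-\mathbb E\,T(h-d)\le Cdh$ for $1\le d\le h$.*

To prove it, we replace the width by a concave quantity. The *slack* of a run of $s>4h$ keys is

$$\sigma=\max_{u\in\mathbb R}\big\{uh-\operatorname{osc}_i(x_i-ui)\big\}.$$

**Lemma 3.** *(a) We have $\sigma\ge0$ if and only if $W\le h$. If this holds and the average gap lies in $[3/4,3/2]$, then $\sigma/2\le h-W\le2\sigma$.*

*(b) For a fixed index range of $K$ and any convex set $\mathcal A$ of gap vectors, $y\mapsto\Pr(\mathcal A,\ \sigma\ge y)$ is log-concave.*

*Proof.* (a) If the objective is nonnegative at $u$, then $|x_s-x_1-u(s-1)|\le uh$. This forces $u>0$, and it forces $u\in[1/2,2]$ under the gap condition. For $u>0$ the objective equals $u\,(h-\operatorname{osc}_i(i-x_i/u))$. If $W\le h$, the best slope is positive because $s-1>h$. Now evaluate the objective at its maximizer and at the inverse of the best slope.

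(b) The objective is jointly concave in the gaps and $u$, so $\sigma$ is concave in the gaps. The gap density times the indicator of $\{g\in\mathcal A,\ \sigma(g)\ge y\}$ is therefore log-concave in $(g,y)$. Prékopa's theorem [6] states that marginals of log-concave functions are log-concave. ∎

*Proof sketch of Lemma 2.* The function $\ln\Pr(\sigma\ge y)$ drops by $O(1+s/h^2)$ on $[0,h/2]$. By concavity, at most a $4d/h$ fraction of the drop occurs on $[0,2d]$. The full proof is in Appendix A.1.

## 4 Poisoning with a Small Budget

**Theorem 1.** *For $\lambda\le n/\varepsilon$,*

$$\mathbb E\,G(\lambda)=\Theta\Big(\min\big\{\lambda,\sqrt{\lambda n/\varepsilon^3}\big\}\Big).$$

*With probability at least $1-e^{-cn/\varepsilon^3}$, we have $G(\lambda)=\lambda$ for every $\lambda\le cn/\varepsilon^3$.*

The theorem follows from an attack and an upper bound. In both, $d$ acts as the price of one additional segment.

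**Lemma 4.** *For each integer $1\le d\le\varepsilon$, there is a binomial random variable $Y_d$ of mean at least $cdn/\varepsilon^3$ such that $G(\lambda)\ge\min\{Y_d,\lfloor\lambda/d\rfloor\}$ for all $\lambda$.*

*Proof sketch.* With constant probability, a block of $\Theta(h^2)$ keys has a shape that isolates its middle from all keys outside the block. With probability $\Omega(d/h)$, the middle is also within $d$ poisons of being an obstruction. The full proof is in Appendix A.2.

**Lemma 5.** *For each integer $1\le d\le\varepsilon$, we have $\mathbb E\,G(\lambda)\le Cdn/\varepsilon^3+\lambda/(d+1)$.*

*Proof sketch.* Approximate the clean counting function with width $h-d$, and cut again at every $(d+1)$-th poison. Lemma 2 bounds the cost of the smaller width. The full proof is in Appendix A.4.

*Proof of Theorem 1.* Take $d=\lceil\sqrt{\lambda\varepsilon^3/n}\,\rceil$, which is at most $\min\{\lambda,\varepsilon\}$. By the Chernoff bound, $Y_d\ge\mathbb EY_d/2$ with probability at least $1-e^{-\mathbb EY_d/8}\ge c$. Lemma 4 then gives the lower bound, and its case $d=1$ gives the last assertion. For the upper bound, use $G(\lambda)\le\lambda$ when $\lambda\le n/\varepsilon^3$, and Lemma 5 otherwise. ∎

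## 5 Poisoning with a Large Budget

### 5.1 A Data-Independent Attack

Sato et al. observe that $2\varepsilon+1$ poisons beside a key can end a segment. Repeating a variant of this inside one gap gives the following.

**Lemma 6.** *For every open interval there is a set $P$ of at most $\lambda$ points in it such that*

$$m(X\cup P)\ge m(X)+\lfloor\lambda/(h+2)\rfloor-1$$

*for every key set $X$ with a gap containing the interval.*

*Proof.* Let $q=\lfloor\lambda/(h+2)\rfloor$, and rescale so that the interval contains $[0,q(h+2)^2]$. For $0\le j<q$, insert the cluster $j(h+2)^2+\{0,\dots,h+1\}$. The two ends of a cluster and the next key have deviation at least $h+1-\frac{h+1}{h+2}>h$. This gives $q$ disjoint obstructions. At most one of $m(X)-1$ disjoint old obstructions uses the gap. Apply Lemma 1. ∎

### 5.2 The Optimal Attack

Let $\rho=\lambda/n$. For $\mu>0$, let $\gamma(\mu)$ be the positive root of $e^\gamma-1=(1+\mu)\gamma$. For $\rho\le1$ it satisfies $\rho\le\gamma(\rho)\le2\rho$ (Appendix A.5).

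**Theorem 2.** *As $\rho\varepsilon\to\infty$, uniformly over the parameters allowed in Section 2,*

$$\mathbb E\,G(\lambda)=\frac{\lambda}{2\varepsilon+2}+(1+o(1))\,\frac{\lambda\ln(\rho\varepsilon)}{4\gamma(\rho)\,\varepsilon^2}.$$

*Proof sketch.* The attacker places one burst in each stretch of length $h/\rho$, on an unusually dense cluster of legitimate keys. This saves about $\ln(\rho h)/\gamma(\rho)$ poisons per burst. Conversely, larger savings on average require obstructions with smaller chord slopes. These are long, so few of them fit in the key range. The full proof is in Appendix A.5.

Thus, for a fixed poison fraction $\rho$, no attack improves on the expected gain of Lemma 6 by more than a factor $1+O(\ln\varepsilon/(\rho\varepsilon))$.

### 5.3 All Budgets

**Theorem 3.** *Let $\Psi=\min\{\lambda,\ (n/\varepsilon^2)\ln(1+\sqrt{\lambda\varepsilon/n})\}$. Then*

$$c\Psi\le\mathbb E\,G(\lambda)-\frac{\lambda}{2\varepsilon+2}\le C\Psi.$$

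*Proof.* Let $\Gamma(\lambda)$ be the middle expression, and let $\beta=\lambda\varepsilon/n$. For $\beta\le1$, Theorem 1 gives $\mathbb EG=\Theta(\Psi)$, while $\lambda/(h+2)\le C\Psi\max\{1/\varepsilon,\sqrt\beta\}$. This proves the claim for $\beta$ up to a small constant $\beta_0$. Theorem 2 proves it for $\beta$ above a large constant $\beta_1$.

For $\beta_0\le\beta\le\beta_1$ we have $\Psi=\Theta(n/\varepsilon^2)$. Lemma 5 with $d=\varepsilon$ gives the upper bound. Applying Lemma 6 to an already poisoned set shows that $\Gamma(\lambda)\ge\Gamma(\lambda')-2$ for $\lambda'\le\lambda$. Taking $\lambda'=\lfloor\beta_0n/\varepsilon\rfloor$ gives the lower bound, since $n/\varepsilon^2\ge\varepsilon_0$ is large. ∎

## 6 Restricted Attackers

It is suggested in [1] that a black-box attacker could estimate the distribution and attack a surrogate. Even exact knowledge of the gap distribution does not recover the rates of Theorem 1.

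**Theorem 4.** *Let $P$ be a set of at most $\lambda$ reals, chosen independently of the gaps $(g_i)$. Let $P'=P\cap(k_1,k_n)$. Then*

$$\mathbb E\,[m(K\cup P')-m(K)]\le1+C\lambda/\varepsilon.$$

*Proof sketch.* By Lemma 2, a poison at a fixed location shortens the nearby greedy runs by $O(h)$ keys in expectation. A run has $\Theta(h^2)$ keys on average. The full proof is in Appendix A.6.

Lemma 6, applied to a tiny fixed interval, shows that the order $\lambda/\varepsilon$ is attained. PGM-attack is limited to the same rate for a different reason: by default, its nonempty batches contain at least $\lfloor(2\varepsilon+1)/9\rfloor$ poisons.

**Corollary 1.** *With its default candidate set, PGM-attack adds at most $2\lambda/\lfloor(2\varepsilon+1)/9\rfloor$ segments on every input. On uniform keys in a sufficiently large universe, with $\lambda\le n/\varepsilon$, the optimal expected gain is $\Omega(\min\{\varepsilon,\sqrt{n/(\lambda\varepsilon)}\})$ times this bound.*

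*Proof.* Each batch fills an interval of consecutive integers. Merge overlapping batches. Filling an interval adds at most two segments, since the interval can form its own run of width zero. Compare with Theorem 1. ∎

This is consistent with the 52% certificate of [1], which concerns the total count and includes the clean segments.

## 7 Comparison with the Reported Experiments

We use the Uniform results of [1], where $n=2\cdot10^8$, and run no new experiments. Each entry is the gain of PGM-attack minus $\lambda/(2\varepsilon+2)$, followed by its ratio to $\Psi$.

| | $\varepsilon=16$ | $\varepsilon=32$ | $\varepsilon=64$ | $\varepsilon=128$ |
|---|---|---|---|---|
| $\lambda=0.01n$ | 58K (0.22) | 20K (0.22) | 6.0K (0.21) | 1.7K (0.19) |
| $\lambda=0.1n$ | 139K (0.22) | 35K (0.17) | 9.7K (0.16) | 2.8K (0.15) |

The excess varies by a factor of about 80, while its ratio to $\Psi$ varies by about 1.5.

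At $\varepsilon=128$ and $\lambda=0.1n$, PGM-attack reaches 83.7K segments, and the upper bound of [1] is 136K. Lemma 6 alone guarantees 80.9K. It needs one gap of $5.2\cdot10^9$ integers, which is less than the average gap. Dropping the $o(1)$ in Theorem 2 predicts an optimum near 85K. The bound of [1] cannot fall below $\lambda/160=125$K, because its largest Lagrange parameter is 160.

**Key takeaway.** These figures suggest that most of the gap on this benchmark lies in the upper bound. They are not a certificate, since Theorem 2 is asymptotic.

## 8 Related Work

### 8.1 Learned Indexes and Attacks

Ferragina, Lillo, and Vinciguerra [3] obtained segment lengths of order $\varepsilon^2$ for random gaps. Chen and Zhang [4] give the limiting constant, about 3.54, for optimal PLAs. Croquevielle et al. [9] prove space–time lower bounds for learned indexes. These results have no poisoning adversary.

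Poisoning of least-squares models is studied in [7, 8]. The closest work is [1], from which we take the problem. Our large-budget upper bound shares with theirs the idea of charging each segment for the poisons it needs. Deng et al. [10] separated data-aware from data-oblivious poisoning for feature selection.

### 8.2 Probabilistic Methods

Aldous, Bordenave, and Lelarge [11] proved a quadratic cost law for near-optimal solutions of another random dynamic program. Lemma 4 follows their strategy of local near-ties and decoupling configurations. The $(\ln x)/\gamma$ law for the largest rise of a random walk with negative drift is classical [12]. The quantity in Lemma 7 is an upward truncated variation [13], which we bound by the standard two-sided reflection [14].

## 9 Discussion

**What knowledge of the keys buys.** For $\lambda\ll n/\varepsilon$, seeing the keys raises the damage per poison by a factor of up to $\Theta(\varepsilon)$. The total damage in this range is still small relative to the clean index. For $\lambda\gg n/\varepsilon$, the index grows by a large factor, and seeing the keys affects only a lower-order term.

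**Limitations.** Our bounds on the optimum cover uniform keys only. They do not address dense integer universes or the real datasets of [1]. We do not determine $\varepsilon_0$ or the leading constant in the square-root regime.

## 10 Conclusion

On uniform keys, the optimal gain grows first like $\lambda$, then like $\sqrt{\lambda n/\varepsilon^3}$, and finally like $\lambda/(2\varepsilon)$ with an explicit logarithmic correction. The gain of the default PGM-attack can therefore be improved by a factor of order $\varepsilon$ at the smallest budgets. At large budgets, a fixed periodic pattern is already asymptotically optimal.

## References

1. A. Sato, M. Aumüller, Y. Matsui. Poisoning attacks on the PGM-index. arXiv:2609.02328, 2026.
2. P. Ferragina, G. Vinciguerra. The PGM-index. *PVLDB* 13(8), 2020.
3. P. Ferragina, F. Lillo, G. Vinciguerra. Why are learned indexes so effective? *ICML*, 2020.
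4. Y. Chen, Y. Zhang. The anatomy of piecewise-linear learned indexes. arXiv:2611.32049, 2026.
5. J. O'Rourke. An on-line algorithm for fitting straight lines between data ranges. *CACM* 24, 1981.
6. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
7. E. Kornaropoulos, S. Ren, R. Tamassia. The price of tailoring the index to your data. *SIGMOD*, 2022.
8. A. Sato, M. Aumüller, Y. Matsui. Mathematical foundations of poisoning attacks on linear regression over cumulative distribution functions. arXiv:2603.00537, 2026.
9. L. Croquevielle, R. Sokolovskii, T. Heinis. Lower bounds for the algorithmic complexity of learned indexes. arXiv:2601.06629, 2026.
10. S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, A. Thakurta. A separation result between data-oblivious and data-aware poisoning attacks. *NeurIPS*, 2021.
11. D. Aldous, C. Bordenave, M. Lelarge. Dynamic programming optimization over random data: the scaling exponent for near-optimal solutions. arXiv:0710.0857.
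12. D. Iglehart. Extreme values in the GI/G/1 queue. *Ann. Math. Statist.* 43, 1972.
13. R. Łochowski. Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift. *Stochastic Process. Appl.* 121, 2011.
14. J. M. Harrison. *Brownian Motion and Stochastic Flow Systems.* Wiley, 1985.

## A Proofs

### A.1 Proof of Lemma 2

**1. Upper tail.** Consider $2h^2$ consecutive gaps. By the central limit theorem, with probability at least $c$ their first half sums to less than $h^2-2h$ and their second half to more than $h^2+2h$. By (1), they then form an obstruction. Disjoint blocks are independent, so $\Pr(W_s\le h)\le Ce^{-cs/h^2}$. Summing over $s$ gives $\bar T\le Ch^2$.

**2. Lower tail.** Start the centered walk with steps $g_i-1$ anywhere in $[-h/16,h/16]$. By Donsker's theorem, with probability at least $c$ it stays in $[-h/8,h/8]$ for $h^2$ steps and ends in $[-h/16,h/16]$. Iterating gives

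$$\Pr\big(\operatorname{osc}_{i\le s}(k_i-i)\le h/4\big)\ge e^{-C(1+s/h^2)}.\tag{2}$$

Taking $s=h^2$ shows that $\mathbb E\,T(h/4)\ge ch^2$.

**3. Near-obstructions.** For $d\ge h/4$, the second estimate follows from the first. Let $d<h/4$. If $s\le4h$, Kolmogorov's inequality gives $\Pr(W_s>3h/4)\le Cs/h^2\le C/h$, which suffices.

Let $s>4h$. The average gap lies outside $[3/4,3/2]$ with probability at most $2e^{-cs}$, which the claimed bound absorbs. Otherwise, $h-d<W_s\le h$ implies $0\le\sigma<2d$ by Lemma 3(a).

Put $\phi(y)=\Pr(\sigma\ge y)$. Choosing $u=1$ and using (2) gives $\phi(h/2)\ge e^{-C(1+s/h^2)}$. By log-concavity,

$$\phi(0)-\phi(2d)\le\phi(0)\ln\frac{\phi(0)}{\phi(2d)}\le\phi(0)\,\frac{4d}{h}\ln\frac{\phi(0)}{\phi(h/2)}\le\frac{Cd}{h}\Big(1+\frac{s}{h^2}\Big)e^{-cs/h^2}.$$

Decreasing $c$ absorbs the linear factor. Summing over $s$ gives $\bar T-\mathbb E\,T(h-d)\le Cdh$. ∎

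### A.2 Proof of Lemma 4

Fix a large constant $\ell$ and a small constant $\eta$, both before choosing $\varepsilon_0$. Define a continuous *template* $f$ on an interval $[0,B]$. It has slopes in $\{0,\pm1\}$ and is symmetric about $B/2$. On its left half, it does the following in order:

- It stays at $0.4$ for time $\ell^2$ (the first plateau).
- It falls to $0$ and rises to $0.1$ (the dip).
- It stays at $0.1$ for time $\ell$ (the second plateau).
- It rises to $1.2$ (the ramp, ending at a peak).
- It falls to $0.2$, which it reaches at $B/2$ (the valley).

Split the gaps of $K$ into at least $cn/h^2$ disjoint blocks of $M=\lfloor Bh^2\rfloor$ gaps. Translate the keys $x_0,\dots,x_M$ of a block so that $x_0=0$. Represent key $i$ by the point

$$(x_i/h^2,\ y_i),\qquad y_i=0.4+(i-x_i)/h.$$

This is a sheared and rescaled key–rank plot. A run is feasible exactly when its points lie in a strip of vertical height 1.

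Let $\mathcal A$ be the event that $|y_i-f(i/h^2)|\le\eta$ for all $i$. It is convex in the gaps. On $\mathcal A$ we have $x_i/h^2=i/h^2+O(1/h)$, so the points trace the graph of $f$ within $O(\eta)$.

We name each key by the template position nearest to $i/h^2$. The *core* is the run from level $1.15$ on the left ramp to level $1.15$ on the right ramp. It is a fixed index range. Let $W$ and $\sigma$ be its width and slack.

In Steps 1–3, assume $\mathcal A$, and let $X$ be any key set that contains the block as a run.

**1. Greedy starts a run on the ramp.** Let $R$ be the left-to-right greedy run of $X$ that contains the first key of the second plateau. We claim that $R$ reaches level $0.3$ on the ramp.

If $R$ starts inside the block, all heights from its start to that point lie in $[-\eta,0.4+\eta]$. A horizontal strip covers them.

Otherwise, $R$ contains the first plateau and the dip. A strip covering $R$ then has slope $O(1/\ell^2)$. Its edges move by $O(1/\ell)$ between the end of the first plateau and the peak. In that window it contains points at heights $0.4+O(\eta)$ and $O(\eta)$. It therefore contains every point of the window with template level in $[0.1,0.3]$. The claim follows from the maximality of $R$.

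The two ends of the second plateau and the ramp key at level $1.15$ form a triple with $|D|/h=1.05-O(\eta+1/\ell)>1$. So $R$ does not reach that key. Hence greedy starts a run at a key $x^-$ on the left ramp, between levels $0.3$ and $1.15$.

By symmetry, right-to-left greedy starts a run at such a key $x^+$ on the right ramp. Lemma 1 gives

$$m(X)=m(X_{<x^-})+m(X\cap[x^-,x^+])+m(X_{>x^+}).\tag{3}$$

Greedy starts depend only on the keys scanned so far. Thus (3) still holds, with the same $x^\pm$, after poisons are inserted strictly inside the core.

**2. The core determines the middle term.** Suppose a strip of height 1 covers the core. Its upper edge is at least $1.2-O(\eta)$ at both peaks, and at most $1.2+O(\eta)$ at the valley midway between them. Its edges are therefore at $1.2+O(\eta)$ and $0.2+O(\eta)$ along both ramps. So the strip covers all of $X\cap[x^-,x^+]$.

By (3), turning a feasible core into an obstruction increases $m(X)$ by at least one, whatever lies outside the block.

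**3. Poisoning the core.** The peaks and the valley show that $W/h\ge1-O(\eta)$. Take a triple in the core with $|D|=W$. The template is 1-Lipschitz and the core lasts time $2.1$, so

$$|D|/h=|(1-t)(y_b-y_a)-t(y_c-y_b)|\le4.2\,t(1-t)+O(\eta).$$

Hence $t$ and $1-t$ are both at least $1/5$. Insert $d$ poisons into $(x_a,x_b)$ if $D>0$, and into $(x_b,x_c)$ otherwise. By (1), $|D|$ grows by at least $d/5$.

Call the block *critical* if $\mathcal A$ holds and $0\le\sigma<d/10$. On $\mathcal A$, the core has average gap $1+O(1/h)$. Lemma 3(a) therefore gives $h-d/5<W\le h$ in a critical block, so $d$ poisons add a segment. Since $X$ was arbitrary, the gains from different blocks add up.

**4. Probability of a critical block.** Move the valley of $f$ up or down by $\eta/2$. By Donsker's theorem and the full support of Wiener measure, the heights follow each modified template within $\eta/10$ with probability at least $c$. Both events lie in $\mathcal A$. With the raised valley, a horizontal strip covers the core. With the lowered valley, the peaks and the valley give $W>h$.

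Let $\phi(y)=\Pr(\mathcal A,\ \sigma\ge y)$. On $\mathcal A$, choosing $u=1$ gives $\sigma\ge-2\eta h$. Thus $\phi(0)\ge c$ and $\phi(-h)\ge\phi(0)+c$. Log-concavity now yields $\phi(y)\le\phi(0)e^{-cy/h}$ for all $y>0$.

A block is therefore critical with probability $\phi(0)-\phi(d/10)\ge cd/h$. The blocks are independent, and we let $Y_d$ count the critical ones. ∎

### A.3 Three Counting Tools

Let $N(x)$ count the keys $k_i\le x$ of the infinite sequence, and let $N(I)$ count those in an interval $I$. Then $N-1$ is a unit-rate Poisson process, with its usual filtration $(\mathcal F_x)$. By the strong Markov property, a stopping time together with the legitimate keys after it is a translated copy of $(k_i)$, independent of the past. We call this the *fresh copy*.

**Continuous width.** Let $\omega(x,y)=\min_w\operatorname{osc}_{z\in[x,y]}(N(z)-wz)$. The function $N$ lies at most 1 below its linear interpolation, so

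$$W_s\le\omega(0,k_s)\le W_s+1.\tag{4}$$

If $(x,y]$ contains at most $d$ poisons, the poisoned keys in $[x,y]$ have width at most $\omega(x,y)+d$.

**Renewal.** Let $0=\tau_0<\tau_1<\cdots$ be stopping times tending to infinity. Let $L_j=N((\tau_j,\tau_{j+1}])$, and let $Q$ count the $j$ with $\tau_j\le k_n$. Let $T^*$ be the length of the longest feasible legitimate run starting at $k_n$.

In each application below, $\tau_Q\le k_{n+T^*}$, because $k_n,\dots,k_{n+T^*}$ is an obstruction. Hence $\sum_{j<Q}L_j\le n+T^*$. Since $\{j<Q\}\in\mathcal F_{\tau_j}$,

$$\mathbb E\sum_{j<Q}\mathbb E[L_j\mid\mathcal F_{\tau_j}]\le n+\bar T.\tag{5}$$

For the clean greedy starts, each conditional mean is $\bar T$, and $\sum_{j<Q}L_j\ge n$. Therefore

$$n/\bar T\le\mathbb E\,m(K)\le n/\bar T+1.\tag{6}$$

**Martingale cuts.** Scan a fixed interval, or $[0,k_n]$, from left to right. Start a new piece whenever $N(x)-x$ has moved by at least $a$ since the current piece began. On each piece, $N(x)-x$ oscillates by at most $2a$. By orthogonality of martingale increments, the expected number of cuts is at most the expected length of the interval divided by $a^2$.

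### A.4 Proof of Lemma 5

Set $\tau_{j+1}=\inf\{y>\tau_j:\omega(\tau_j,y)>h-d\}$. Given any poison set, start a new run at every $\tau_j$ and at every $(d+1)$-th poison. Each run has width at most $(h-d)+d$. Thus $m(K\cup P)\le Q+\lambda/(d+1)$ for all $P$ simultaneously.

Apply (4) to the fresh copy and then use Lemma 2. This gives

$$\mathbb E[L_j\mid\mathcal F_{\tau_j}]\ge\mathbb E\,T(h-d-1)-1\ge\max\{ch^2,\ \bar T-Cdh\}.$$

By (5), $\mathbb EQ\le n/\bar T+Cdn/h^3+C$. Subtract the lower bound in (6), and use $n\ge\varepsilon^3$ to absorb the constant. ∎

### A.5 Proof of Theorem 2

**1. The function $\gamma$.** Let $F(\gamma)=\sum_{j\ge0}\gamma^j/(j+2)!$. The equation defining $\gamma(\mu)$ reads $\mu=\gamma F(\gamma)$. Since $F\ge1/2$ and $F(1)<1$, we have $\rho\le\gamma(\rho)\le2\rho$ for $\rho\le1$.

Comparing coefficients gives $F+4F''\le5F'$, because $\frac{j+3}{j+1}+4\,\frac{j+2}{j+4}\le5$. By the AM–GM inequality, $FF''\le\frac{25}{16}F'^2$. Hence $\gamma+F/F'$, whose derivative is $2-FF''/F'^2$, is increasing. Its reciprocal is the derivative of $\mu/\gamma(\mu)$ with respect to $\mu$.

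So $\mu/\gamma(\mu)$ is positive and concave on $(0,\infty)$. Its tangent at $\rho$ has nonnegative slope and intercept. Thus, for some $\theta\in[0,1]$,

$$\frac1{\gamma(\mu)}\le\frac{\theta+(1-\theta)\rho/\mu}{\gamma(\rho)}\qquad\text{for all }\mu>0.\tag{7}$$

Put $\Lambda=\ln(1+\rho h)$ and $A=\Lambda/\gamma(\rho)$. As $\rho h\to\infty$,

$$A\to\infty,\qquad A=o(h),\qquad 1\le n/h^2=o(\lambda A/h^2).\tag{8}$$

By (6), $\mathbb E\,m(K)=O(n/h^2)$. It therefore suffices to show that the optimal poisoned count has mean $\lambda/(h+2)+(1+o(1))\lambda A/h^2$. Fix a small $\delta>0$, which we send to zero at the end.

**2. Dense intervals of legitimate keys.**

**Lemma 7.** *For $\mu,a>0$, let $\xi_i=1-(1+\mu)g_i$. Let $V(\mu,a)$ be the maximum of $\sum_S\big(\sum_{i\in S}\xi_i-a\big)$ over families of disjoint intervals $S\subseteq\{1,\dots,n-1\}$. Then*

$$\mathbb E\,V(\mu,a)\le\frac{n\mu}{e^{\gamma(\mu)a}-1}.$$

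*Proof.* Let $R_0=0$, and obtain $R_i$ by clipping $R_{i-1}+\xi_i$ to $[0,a]$. Let $b_i$ be the amount clipped off at the top. For every interval $S$ we have $\sum_S\xi_i\le a+\sum_Sb_i$. Hence $V\le\sum_ib_i$.

Write $\gamma=\gamma(\mu)$ and $\psi(r)=e^{\gamma r}-\gamma r$. Since $\mathbb Ee^{\gamma\xi_i}=1$ and $\mathbb E\xi_i=-\mu$, an unclipped step raises $\psi$ by $\gamma\mu$ in expectation. The function $\psi$ is convex with its minimum at 0, so clipping lowers it by at least $\gamma(e^{\gamma a}-1)b_i$. Therefore

$$0\le\mathbb E\psi(R_{n-1})-\psi(0)\le n\gamma\mu-\gamma(e^{\gamma a}-1)\,\mathbb E\textstyle\sum_ib_i.\qquad∎$$

**3. Upper bound.** Let $X=K\cup P$ be optimally poisoned. Take $m(X)-1$ disjoint obstructions, and in each a triple with $|D|>h$. By (1), its arms $(x_a,x_b]$ and $(x_b,x_c]$ can be named $I$ and $J$ so that

$$|X\cap I|-w|I|>h,\qquad w|J|-|X\cap J|>h.\tag{9}$$

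Let $Z$ count the martingale cuts of $[0,k_n]$ with $a=\delta h/2$. Then $\mathbb EZ\le4n/(\delta h)^2$. Every arm with $|J|-N(J)>\delta h$ contains a cut. Discard those triples, and keep exactly $q=\max\{m(X)-1-Z,0\}$ of the others, indexed by $j$.

For the kept triples, (9) gives $(w_j-1)|J_j|>(1-\delta)h$. Let $\mu_j$ be the largest number not exceeding $w_j-1$ in the grid $\{(\rho/\delta)(1-\delta)^r:r=0,1,\dots\}$. Then

$$\frac1{\mu_j}\le\frac\delta\rho+\frac{|J_j|}{(1-\delta)^2h}.$$

The arms are disjoint, so with $\bar q=\mathbb Eq$ we get

$$\mathbb E\sum_j\frac{\rho}{\mu_j}\le\delta\bar q+\frac{\lambda}{(1-\delta)^2h}.\tag{10}$$

Let $S_j$ index the legitimate gaps with both ends in $I_j$. By (9),

$$|P\cap I_j|>h-N(I_j)+(1+\mu_j)|I_j|\ge h-1-\sum_{i\in S_j}\big(1-(1+\mu_j)g_i\big).$$

Sum over $j$, and apply Lemma 7 to each grid value $\mu$ with $a=\Lambda/\gamma(\mu)$. The grid sums to $\rho/\delta^2$, and $e^\Lambda-1=\rho h$. Hence

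$$\lambda\ge(h-1)\bar q-\Lambda\,\mathbb E\sum_j\frac1{\gamma(\mu_j)}-\frac{n}{\delta^2h}.$$

If $\bar q\ge\lambda/h$, then (7) and (10) bound the middle term by $(1+4\delta)A\bar q$. Using (8), we obtain

$$\bar q\le\frac{\lambda+n/(\delta^2h)}{h-1-(1+4\delta)A}=\frac{\lambda}{h+2}+(1+4\delta+o(1))\frac{\lambda A}{h^2}.$$

This bound is trivial if $\bar q<\lambda/h$. Finally, $\mathbb E\,m(X)\le\bar q+1+\mathbb EZ$, and the last two terms are negligible by (8).

**4. Lower bound: finding dense windows.** Write $\gamma=\gamma(\rho)$. For an integer $r$, put

$$v=re^{-\gamma},\qquad A_r=r-(1+\rho)v=r(\gamma-1+e^{-\gamma})/\gamma.$$

Then $c\rho r\le A_r\le\rho r$. Take the largest $r$ with $A_r\le(1-\delta)A$. It satisfies $A_r\ge(1-\delta)A-1$ and $r=\Theta(\Lambda/\rho^2)$.

The Poisson masses with means $v$ and $r$ have ratio $e^{r-v-\gamma i}$ at $i$. Summing over $r\le i\le r+\sqrt r$ shows that a window of length $v$ contains at least $r$ legitimate keys with probability at least

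$$c\,e^{-\gamma A_r-\gamma\sqrt r}\ge c\,e^{-(1-\delta)\Lambda-C\sqrt\Lambda}.\tag{11}$$

Place $\lfloor(1-\delta)\lambda/h\rfloor$ disjoint blocks of length $h/\rho$ in $[0,(1-\delta)n]$. With probability $1-o(1)$ they all precede $k_n$. Call a block *good* if this holds and two further conditions are met:

- Throughout the block, $N(x)-x$ stays within $\delta h$ of its initial value.
- The last $\delta$ fraction of the block contains a window $I$ of length $v$ with at least $r$ legitimate keys.

By Doob's inequality, the first condition fails with probability at most $1/(\delta^2\rho h)$. For the second, there are at least $c\delta e^\Lambda/\Lambda$ independent windows, so (11) makes its failure probability $o(1)$. The number $Y$ of good blocks therefore has mean $(1-\delta-o(1))\lambda/h$.

**5. Lower bound: the attack.** In a good block, use at most three poisons to put keys at the block's left end and at both ends of $I$. Insert $p\le h-3$ more poisons into $I$. The chord of the three endpoints has slope at most

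$$1+\frac{(1+\delta)h}{(1-\delta)h/\rho}\le1+(1+3\delta)\rho.$$

By (1),

$$|D|\ge p+1+A_r-3\delta\rho v\ge p+(1-C\delta)A.$$

So $p=h-\lfloor(1-C_1\delta)A\rfloor$ creates an obstruction, for a large enough absolute constant $C_1$. By (8), eventually $0\le p\le h-3$. The total cost is at most $Y(p+3)\le\lambda$.

Spend the remaining budget using Lemma 6. The resulting segment count is at least

$$Y+\frac{\lambda-Y(p+3)}{h+2}-1=\frac{\lambda}{h+2}+Y\,\frac{h-1-p}{h+2}-1.$$

Its mean is at least $\lambda/(h+2)+(1-C\delta-o(1))\lambda A/h^2$. Let $\delta\to0$ in both bounds. The argument applies along every parameter sequence with $\rho\varepsilon\to\infty$, which gives uniformity. ∎

### A.6 Proof of Theorem 4

Condition on $P$. Run greedy on the infinite legitimate sequence together with $P'$. Its starts $\tau_j$ are stopping times, and $Q=m(K\cup P')$.

**1. Loss in one run.** Condition on the past at $x=\tau_j$. Use primes for the fresh copy $x=k'_1<k'_2<\cdots$. We have $L_j\ge s$ whenever the poisoned keys in $[x,k'_{s+1})$ are feasible.

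Suppose that $W'_s\le h$ but $L_j<s$. Then $(x,k'_{s+1})$ contains $d\ge1$ poisons, and (4) gives $W'_{s+1}+1+d>h$. Let $d_s=|P\cap(x,x+2s)|$. One of the following must hold:

1. $k'_{s+1}>x+2s$, and $P$ meets $(x,k'_{s+1})$.
2. $d_s\ge1$ and $T'(h)=s$.
3. $d_s\ge1$ and $h-2d_s<W'_{s+1}\le h$.

Sum their probabilities over $s$, and charge the sums to individual poisons. By the Chernoff bound and Lemma 2, a poison at $x+r$ receives at most the following three charges:

$$\sum_s\Pr\big(k_{s+1}>\max\{2s,r\}\big)\le Ce^{-cr},$$

$$\Pr\big(T(h)>r/2\big)\le Ce^{-cr/h^2},$$

$$\sum_{s>r/2}\frac Ch\,e^{-cs/h^2}\le Ch\,e^{-cr/h^2}.$$

Let $\Phi(x)=\sum_{p\in P}e^{-c|p-x|/h^2}$. Since $L_j\ge0$ and $\bar T\le Ch^2$, we obtain

$$\mathbb E[L_j\mid\mathcal F_{\tau_j}]\ge\bar T-Ch\min\{h,\Phi(\tau_j)\}.\tag{12}$$

**2. Total loss.** Partition $[0,\infty)$ into intervals $I$ of length $h^2$. In each, make the martingale cuts with $a=h/4$, and cut again at every $(h/2+1)$-th poison. All resulting runs are feasible.

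Consecutive greedy starts in $I$ bound disjoint obstructions, and each obstruction contains a cut. So the expected number of greedy starts in $I$ is at most $17+2|P\cap I|/h$. It follows that

$$\mathbb E\sum_j\min\{h,\Phi(\tau_j)\}\le\sum_I\Big(17\sup_I\Phi+2|P\cap I|\Big)\le C\lambda.$$

Combining this with (5) and (12) gives $\bar T\,\mathbb EQ\le n+\bar T+Ch\lambda$. Divide by $\bar T\ge ch^2$ and subtract the lower bound in (6). ∎
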